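\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{consequence}[theorem]{Consequence}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Mf}{\mathcal M_{\rightarrow}}
\newcommand{\Mb}{\mathcal M_{\leftarrow}}
\newcommand{\Mo}{\mathcal M_{0}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\TV}{TV}

\title{A Sharp Exponential Lower Bound for Causal Discovery\\ in Bivariate Conditionally Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

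\begin{document}
\maketitle

\begin{abstract}
In conditionally parametric causal models (CPCM) built on exponential families, the direction between two variables is identifiable unless their joint law lies in a finite-dimensional exceptional set. We ask how much data is needed when the law is at Hellinger distance at least $\eps$ from that set. For the bivariate Gaussian CPCM, in which the cause affects both the mean and the variance of the effect, the worst-case answer is $\exp\{(\kappa+o(1))/\eps\}$ observations. This holds over densities with fixed, sufficiently loose polynomial bounds on the tails and on the log-gradient, and with correlation in an open interval bounded away from $\pm1$. The constant $\kappa$ is an explicit function of that interval. The lower bound applies to every procedure and comes from non-integrable solutions of the identifiability equations. The upper bound rests on a sharp logarithmic stability theorem for laws with normal conditionals. Under sub-Gaussian tails, the cost becomes polynomial if the cause is Gaussian or if the law stays away from the bivariate Gaussian laws. We also give exponential lower bounds for Poisson and Pareto models. One identifiable Poisson regression with counts near $100$ cannot be told from its reversal with $10^{27}$ observations.
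\end{abstract}

\section{Introduction}

Observational data can distinguish a cause from its effect only under assumptions on the mechanism that links them. A typical identifiability theorem fixes a class of mechanisms and lists the joint laws that the class can produce in both directions. When the list is short, one expects the direction to be learnable from a moderate sample, unless the true law is very close to the list.

\citet{BC} prove such theorems for conditionally parametric causal models. In the model $CPCM(F)$ with graph $X\to Y$, the cause has an arbitrary law and
\[
Y\mid X\sim F\big(\theta(X)\big),
\]
where the family $F$ is known and the function $\theta$ is not. For exponential families they show that the exceptions form a finite-dimensional set, and they give explicit conditions in the Gaussian, Poisson and Pareto cases. They also study consistent estimation and caution that inference is harder near the exceptions. The natural improvement of their results would be quantitative: a law at distance $\eps$ from every exception should be oriented from $\eps^{-C}$ observations.

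We show that this improvement is impossible, and in the Gaussian case we find the best one that is possible. The obstruction lies in the sign restrictions that accompany the explicit conditions. With the wrong sign, the identifiability equations still have a solution, but it is not integrable. Such a solution is rightly left off the list. Nevertheless, a sample may have to be exponentially large before it reaches the region where integrability fails.

\begin{example}\label{ex:gauss}
For large $L$, the function $\exp\{-\frac12(x^2+y^2-x^2y^2/L)\}$ is symmetric and not integrable. For $|x|<\sqrt L$ it prescribes
\[
Y\mid X=x\sim N\big(0,\,(1-x^2/L)^{-1}\big).
\]
Fix $B<1/2$. Modifying the function shortly before $|x|=\sqrt L$ gives a Gaussian CPCM whose Hellinger distance from every unidentifiable law is at least $(1-o(1))/(2L)$. Its total variation distance from its own mirror image, in which $Y$ causes $X$, is at most $e^{-BL}$.
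\end{example}

\begin{example}\label{ex:pois}
Let $Y\mid X\sim Poisson\big(100\,e^{(X-100)/200}\big)$. This model is identifiable, because the rate increases with $X$. For a suitable law of $X$, no procedure distinguishes it from its mirror image, with both error probabilities at most $1/4$, from $10^{27}$ observations.
\end{example}

Our main result concerns the bivariate Gaussian CPCM under a tail condition and a smoothness condition, with correlation in an open interval $J$ bounded away from $\pm1$. The number of observations needed to orient all such laws at Hellinger distance at least $\eps$ from the exceptions is $\exp\{(\kappa_J+o(1))/\eps\}$, where
\begin{equation}\label{eq:kappa}
\kappa_J=\sup_{\rho\in J}\kappa(\rho),\qquad
\kappa(\rho)=\frac{\sqrt{1+4\rho^2+\rho^4}}{4(1-|\rho|)(1+|\rho|)^3}.
\end{equation}

\subsection{Setup and notation}

Laws are denoted by $P,Q$ and their densities by $p,q$. We write $z=(x,y)$, $\ell_P=-\log p$ and $a\wedge b=\min(a,b)$. The Hellinger and total variation distances are $H(P,Q)=\|\sqrt p-\sqrt q\|_2$ and $\TV(P,Q)=\frac12\|p-q\|_1$, so that $H^2/2\le \TV\le H$. The \emph{mirror image} of a law is obtained by exchanging the two variables. The letters $c,C$ denote positive constants that may change between occurrences.

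Let $\Mf$ be the set of laws on $\R^2$ with a density
\begin{equation}\label{eq:model}
p(x,y)=p_X(x)\,\frac{1}{\sqrt{2\pi}\,\sigma(x)}\exp\Big\{-\frac{(y-\mu(x))^2}{2\sigma^2(x)}\Big\},
\end{equation}
where $p_X$ is any density and $\mu$ and $\sigma>0$ are measurable. We always use this version of $p$. Thus $\ell_P(x,\cdot)$ is a quadratic polynomial or is identically $+\infty$. Let $\Mb$ be the set of mirror images. The unidentifiable laws form the set $\Mo=\Mf\cap\Mb$, in which we include the independent Gaussian pairs.

A polynomial is \emph{biquadratic} if it has degree at most two in each variable separately. It is classical that $\Mo$ consists of the densities $e^{-V}$ with $V$ biquadratic (Lemma~\ref{lem:M0}). This family has eight parameters. The six-parameter list in \citet[Section~3.1]{BC} contains the members without $x^2y$ and $xy^2$ terms, and the other members are their translates. We measure distances from the whole family.

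\subsection{Related work}

Identifiability of additive noise models was established by \citet{Hoyer}. Location-scale models are treated by \citet{Khem}, \citet{Immer} and \citet{Xia}, and \citet{Song} allow a natural exponential family that is not specified in advance. These identifiability theorems say when the backward model fits exactly. They do not bound how well it can fit otherwise.

Estimation guarantees often take such a bound as an input. \citet{CAM} and \citet{Deng}, for instance, assume a likelihood gap between correct and incorrect orders in their models. \citet{Park} obtain polynomial sample sizes for Poisson graphs under an overdispersion condition, with Poisson source variables. On the negative side, \citet{Uhler} show that nearly unfaithful Gaussian laws occupy a large volume. The closest work in spirit is that of \citet{Evans}, who shows that contact of higher order between two finite-dimensional models forces a polynomially larger sample size. Here the two models have contact of infinite order, and we determine its exponential rate. We know of no earlier bound, upper or lower, for the Gaussian CPCM in terms of the distance from $\Mo$.

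The description of $\Mo$ goes back to \citet{Bhat}; see also \citet{GM}, \citet{AS} and the survey of \citet{ACS}. Theorem~\ref{thm:stab} is a stability theorem for this characterization. Logarithmic stability is familiar from Cram\'er's theorem on normal components \citep{Sap,BCG}, where the problem and the methods are different.

Three ideas that we use have clear precedents. \citet{Besag} noted that positive interaction makes a model with Poisson conditionals non-summable, and \citet{KC} restored summability by capping the counts. \citet{HC} observed that a Gibbs sampler with an improper target can look well behaved. Finally, alternating interpolation along rows and columns is standard in low-degree testing \citep{PS}.

\textbf{Outline.} Section~\ref{sec:def} defines the quantities under study. Section~\ref{sec:stab} presents the stability results and the hard examples, and Section~\ref{sec:inf} derives the sample complexity. Appendix~\ref{app:poly} collects facts on biquadratic polynomials, and Appendix~\ref{app:proofs} proves the results of the main text.

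\section{Margin and gap}\label{sec:def}

\subsection{Motivation}

Two distances measure how identifiable a law $P\in\Mf$ is. The first is its distance from $\Mo$, which can be read off from an identifiability theorem by a finite-dimensional minimization. The second is its distance from the whole backward model $\Mb$, which limits what data can reveal. Indeed, if a rule based on $n$ observations chooses correctly between $P$ and $Q$ with probability at least $3/4$ under each, then
\begin{equation}\label{eq:lecam}
\tfrac12\le \TV(P^{n},Q^{n})\le n\TV(P,Q).
\end{equation}
A quantitative identifiability theorem has to bound the second distance from below in terms of the first.

\subsection{Definition}

\begin{definition}
The \textbf{margin} of $P\in\Mf\cup\Mb$ is $\mar(P)=\inf_{R\in\Mo}H(P,R)$. The \textbf{gap} of $P\in\Mf$ is $\gap(P)=\inf_{Q\in\Mb}H(P,Q)$.
\end{definition}

We use the following conditions, each required for all $z\in\R^2$ with a fixed constant $K$:
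\begin{align}
&p(z)\le K(1+|z|)^{-11},\tag{T}\label{T}\\
&p(z)\le Ke^{-|z|^2/K},\tag{G}\label{G}\\
&p\text{ is positive and }C^1,\text{ and }|\nabla\log p(z)|\le K(1+|z|)^3.\tag{S}\label{S}
\end{align}
The exponent in \eqref{T} makes the square of a biquadratic polynomial integrable. Condition~\eqref{S} is needed only for estimation. Throughout, $J$ is a non-empty open interval whose closure lies in $(-1,1)$.

\section{Stability results}\label{sec:stab}

\subsection{Stability in the Gaussian $CPCM(F)$}

The gap can be exponentially smaller than the margin, and the exponent can be computed exactly.

\begin{theorem}[Sharp stability]\label{thm:stab}
There is $K_0=K_0(J)$ such that the following holds for every $K\ge K_0$. Let $\delta(\eps)$ be the infimum of $\gap(P)$ over all $P\in\Mf$ that satisfy \eqref{T}, have correlation in $J$, and have $\mar(P)\ge\eps$. Then
\[
\delta(\eps)^2=\exp\Big\{-\frac{\kappa_J+o(1)}{\eps}\Big\}\qquad\text{as }\eps\to0 .
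\]
\end{theorem}

No smoothness is assumed, and the competing backward law is unrestricted. The infimum is approached by very regular laws.

\begin{proposition}[Hard pairs]\label{prop:hard}
Let $|\rho|<1$ and $0<k<\kappa(\rho)$. For all small $\eps$ there are $P\in\Mf$ and $Q\in\Mb$ with
\[
\mar(P)=\mar(Q)\ge\eps,\qquad \TV(P,Q)\le e^{-k/\eps},
\]
whose correlations tend to $\rho$ as $\eps\to0$. Both densities are infinitely differentiable. They satisfy \eqref{T} and \eqref{S} with a constant that depends only on a lower bound for $1-|\rho|$, and \eqref{G} with a constant that depends only on $\rho$ and $k$.
\end{proposition}

The proofs are in Appendices~\ref{app:hard}--\ref{app:thms}.

\medskip\noindent\textbf{Idea of the proof.}
Suppose that $P\in\Mf$ and $Q\in\Mb$ are at squared distance about $e^{-L}$. Their log-densities then nearly agree wherever the densities are well above $e^{-L}$.

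\textbf{1)} One log-density is quadratic along vertical lines and the other along horizontal lines. Hence, in the bulk, both densities are close to $e^{-V}$ for a biquadratic $V$. The delicate case is that of a nearly Gaussian law. There $V$ has a \emph{defect} $\Delta$, the multiple of $x^2y^2$ that must be added to make its central minimum a global one. Adding this term leads to a nearby member of $\Mo$, so the defect controls the margin.

\textbf{2)} If $\Delta>0$, then $V$ eventually falls below its central minimum. Lemma~\ref{lem:pass} shows that, whatever the cubic terms of $V$, this happens along a path that climbs to a height of at most about $(1-|\rho|)/\{4(1+|\rho|)\Delta\}$.

\textbf{3)} If this height is below $L$, the approximation $p\approx e^{-V}$ propagates along the whole path. This takes $O(\sqrt L)$ steps, each of which multiplies an exponentially small error by a constant. At the end of the path $p$ would be huge, contrary to \eqref{T}. This bounds $\Delta$, and with it the margin.

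\textbf{4)} For correlation $-\rho\le0$, the largest possible height in step 2 is attained by the rescalings of the symmetric polynomial
\begin{equation}\label{eq:W}
W(x,y)=\tfrac12-\tfrac12(1-x)(1-y)\big\{(1+x)(1+y)-2\rho xy\big\}.
\end{equation}
We keep $W$ on its central well, continue it outside as a forward model, and compare the result with its mirror image. The case $\rho=0$ is Example~\ref{ex:gauss}.\hfill$\blacksquare$

\medskip
We have $\kappa(0)=1/4$ and $\kappa(\rho)\ge4/27$ for every $\rho$, while $\kappa(\rho)\to\infty$ as $|\rho|\to1$. The difficulty is therefore not caused by weak dependence. The hard laws have two other features: they approach a bivariate Gaussian law, and their cause is not exactly Gaussian. Under sub-Gaussian tails, both features are necessary.

\begin{theorem}[Polynomial stability]\label{thm:poly}
Let $\mathcal D_K$ be the set of laws in $\Mf\cup\Mb$ that satisfy \eqref{G} and at least one of the following conditions:
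\begin{itemize}
\item the Hellinger distance from every bivariate Gaussian law is at least $1/K$;
\item the cause has a Gaussian distribution.
\end{itemize}
There is $C=C(K)$ such that, for all small $\eps$, every $P\in\mathcal D_K\cap\Mf$ with $\mar(P)\ge\eps$ has $\gap(P)\ge\eps^{C}$.
\end{theorem}

The proof is in Appendix~\ref{app:thms}. Leaving the law of the cause unrestricted thus raises the worst-case cost from polynomial to exponential. The bivariate benchmarks in \citet[Section~6.3]{BC} use a Gaussian cause, so they do not contain our hard examples.

\subsection{Instability in one-parameter families}

The lower-bound mechanism is not specific to the Gaussian family. For one-parameter families it gives a non-asymptotic bound.

\begin{proposition}\label{prop:one}
Let $w$ be a density or a probability mass function, and let $T$ be a non-constant statistic that is bounded below, with $\E_wT=0$. Put $\Lambda(\theta)=\log\E_we^{\theta T}$, and let $F$ be the family $w\,e^{\theta T-\Lambda(\theta)}$. For $a,m>0$ with $\Lambda(am)<\infty$, define $P$ by
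\[
p(x,y)\propto w(x)w(y)\,e^{aT(x)T(y)}\,\mathbf 1\{T(x)\le m\},
\]
and let $Q$ be its mirror image. Then $Y\mid X\sim F(aT(X))$ under $P$, and
\[
\TV(P,Q)\le\frac{\exp\{-am^2+2\Lambda(am)\}}{w(T\le m)} .
\]
\end{proposition}

\begin{consequence}\label{cons}
\leavevmode
\begin{itemize}
\item Let $0<\rho<1$, and let $t>1$ solve $\log t=\rho(t-1)$. For every $\lambda\ge1$ there is an identifiable Poisson model $P$ with rate $\lambda e^{\rho(x/\lambda-1)}$ whose mirror image $Q$ satisfies
\[
\TV(P,Q)\le\frac{t}{t-1}\,e^{-\lambda I},\qquad I=(t+1)\log t-2(t-1)>0 .
\]
As $\lambda\to\infty$, the total variation distance from $P$ to the set of unidentifiable Poisson models is at least $\arcsin(\rho)/(6\pi)-o(1)$.
\item For $0<a\le1/2$ there is an identifiable Pareto model $P$ with tail index $1+a-a\log x$ whose mirror image satisfies $\TV(P,Q)\le2a^{-2}e^{-1/a}$.
\end{itemize}
\end{consequence}

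The proofs are in Appendix~\ref{app:one}. For $\rho=1/2$ we have $t=3.5128\ldots$ and $I=0.6443\ldots$. With $\lambda=100$, the first bound is below $2\cdot10^{-28}$, and \eqref{eq:lecam} gives Example~\ref{ex:pois}. The causes in these examples have bounded support. This is inessential, since adding a small mass on $\{T>m\}$ restores full support and changes all distances by as little as we wish.

\section{Inference}\label{sec:inf}

\subsection{A histogram rule}

Theorem~\ref{thm:stab} compares two given laws. An estimator must also cope with unknown functions $p_X,\mu,\sigma$, which might be expected to raise the exponent. The following rule shows that it does not. We use it only to establish the optimal sample size and make no claim about its running time.

\begin{algo}\label{alg}
The input is a sample of size $n$ and a number $\beta\in(0,1)$.

\textbf{Step 1)} Put $L=(\log n)/(1+7\beta)$ and $\omega=e^{-\beta L}$.

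\textbf{Step 2)} Compute the histogram density $\hat p$ on a grid of squares of side $\omega^2$, and put $\hat\ell=-\log\hat p$.

\textbf{Step 3)} Return $X\to Y$ if some $P'\in\Mf$ satisfies $|\hat\ell\wedge L-\ell_{P'}\wedge L|\le\omega/2$ throughout $[-L,L]^2$. Otherwise return $Y\to X$.
\end{algo}

\subsection{Sample complexity}

For a class $\mathcal C\subseteq\Mf\cup\Mb$, let $n^*(\eps,\mathcal C)$ be the smallest $n$ for which some rule, given $n$ independent observations, returns the correct direction with probability at least $3/4$ under every $P\in\mathcal C$ with $\mar(P)\ge\eps$.

\begin{theorem}[Sample complexity]\label{thm:n}
\leavevmode
\begin{enumerate}
\item Let $K\ge K_0(J)$, and let $\mathcal C$ consist of the laws in $\Mf\cup\Mb$ that satisfy \eqref{T} and \eqref{S} and have correlation in $J$. Then
\[
\lim_{\eps\to0}\ \eps\log n^*(\eps,\mathcal C)=\kappa_J .
\]
\item Let $\mathcal C$ consist of the laws in $\mathcal D_K$ that satisfy \eqref{S}. Then $n^*(\eps,\mathcal C)\le\eps^{-C}$ for some $C=C(K)$ and all small $\eps$.
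\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thms}. The lower bound holds even for an analyst who is told that the truth is one of two specified laws. It therefore covers every choice of regression method, independence test or score. The upper bound is approached by Algorithm~\ref{alg} as $\beta\to0$, without knowledge of $K$, $J$ or $\eps$.

\section{Conclusion and future research}

For the bivariate Gaussian CPCM, under our tail and correlation conditions, identifiability is stable at a logarithmic rate and at no better rate. With the smoothness condition added, the worst-case sample size is $\exp\{(\kappa_J+o(1))/\eps\}$. The laws responsible are built from solutions of the identifiability equations that are not densities, so a list of unidentifiable laws does not reveal them.

These are worst-case statements, and Theorem~\ref{thm:poly} gives two situations in which the loss is only polynomial. We have not determined the best power there. For the Poisson and Pareto families we have proved lower bounds only. Matching upper bounds for these families, and sharp exponents for graphs with more than two nodes, remain open.

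\appendix

\section{Biquadratic polynomials}\label{app:poly}

\subsection{Interpolation and the unidentifiable laws}

A subset of $[-R,R]$ of measure at least $c$ contains three points at mutual distance at least $c/5$. We call such points \emph{separated}. By Lagrange's formula, a quadratic $f$ with $|f|\le\eta$ at these points has coefficients of size at most $C\eta$, so $|f(t)|\le C\eta(1+t^2)$ for all $t$. Here $C$ depends only on $c$ and $R$. We refer to this fact and its translates as \emph{interpolation}.

The next lemma is known \citep{Bhat,ACS}. We include a proof for completeness.

\begin{lemma}\label{lem:M0}
The set $\Mo$ consists of the laws with a density $e^{-V}$, where $V$ is biquadratic. For such a law, either $V$ has total degree two and the law is Gaussian, or $V\ge c(1+x^2)(1+y^2)-C$.
\end{lemma}

\begin{proof}
Let $P\in\Mf$ and $Q\in\Mb$ be equal. Choose distinct $x_1,x_2,x_3$ with $p_X(x_i)>0$ and $p(x_i,\cdot)=q(x_i,\cdot)$ almost everywhere. For almost every $y$, the quadratic $\ell_Q(\cdot,y)$ is the Lagrange interpolant of the values $\ell_P(x_i,y)$. This interpolant is biquadratic.

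Conversely, let $e^{-V}$ be a density, with $V=A_2(x)y^2+A_1(x)y+A_0(x)$. Then $A_2>0$ almost everywhere, and the marginal density is at least $\sqrt{\pi/A_2}\,e^{-A_0}$. A real zero of $A_2$ would be double and would make this non-integrable. So $A_2>0$ on $\R$. The same holds for the coefficient $\tilde A_2(y)$ of $x^2$, and the law lies in $\Mo$.

If the coefficient of $x^2y^2$ is zero, then $A_2$ and $\tilde A_2$ are constant and $V$ has total degree two. Otherwise it is positive. Then $V/\{(1+x^2)(1+y^2)\}$ extends continuously to $[-\infty,\infty]^2$ with positive boundary values, which gives the bound.
\end{proof}

We will bound margins using unnormalized functions. If $V$ is biquadratic and $d=\|\sqrt p-e^{-V/2}\|_2<1$, then
\begin{equation}\label{eq:normalize}
\mar(P)\le d/\sqrt{1-d^2}.
\end{equation}
Indeed, the angle $\vartheta\le\pi/2$ between the two functions has $\sin\vartheta\le d$, and after normalization their distance is $2\sin(\vartheta/2)\le\tan\vartheta$.

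\subsection{Normal form near a Gaussian law}

Let $g_\rho(x,y)=\frac12(x^2+y^2)-\rho xy$, where $|\rho|<1$. The density proportional to $e^{-g_\rho}$ is Gaussian, with variances $1/(1-\rho^2)$ and correlation $\rho$. Write $\E_\rho$ for its expectation.

Let $\psi$ be $x^2y^2$ minus its orthogonal projection, under this law, on the polynomials of total degree at most three. By parity the projection has degree at most two, so $\psi$ is biquadratic. Wick's formula \citep[Chapter~3]{Janson} expresses $\E_\rho\psi^2$ as the permanent of the covariance matrix of $(X,X,Y,Y)$. Hence
\begin{equation}\label{eq:nu}
\nu_\rho^2:=\E_\rho\psi^2=\frac{4(1+4\rho^2+\rho^4)}{(1-\rho^2)^4},\qquad\text{and}\qquad \E_\rho\Gamma^2\ge\alpha^2\nu_\rho^2
\end{equation}
for every biquadratic $\Gamma$ whose $x^2y^2$ coefficient is $\alpha$. For $0\le\rho<1$ we put
\[
\Delta_\rho=\frac{1-\rho}{4(1+\rho)},\qquad\text{so that}\qquad\kappa(\pm\rho)=\tfrac12\nu_\rho\Delta_\rho .
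\]

Every polynomial $U=g_\rho+b_1x^2y+b_2xy^2+ax^2y^2$ can be written uniquely as
\begin{equation}\label{eq:U}
U(x,y)=g_\rho\big(x(1-vy),\,y(1-ux)\big)-\Delta x^2y^2 ,
\end{equation}
by solving $b_1=\rho u-v$, $b_2=\rho v-u$ and $a=g_\rho(u,v)-\Delta$. We call $\Delta$ the \emph{defect}. Replacing $U(z)$ by $L\,U(z/\sqrt L)$ replaces $(u,v,\Delta)$ by $(u/\sqrt L,v/\sqrt L,\Delta/L)$. For $xy\neq0$,
\begin{equation}\label{eq:recip}
U(x,y)=x^2y^2\big\{g_\rho(1/x-u,\,1/y-v)-\Delta\big\}.
\end{equation}

\subsection{The height of the pass}

\begin{lemma}\label{lem:pass}
Let $U$ be given by \eqref{eq:U}, with $0\le\rho<1$, $\Delta>0$ and arbitrary $u,v$. For every $B>\Delta_\rho/\Delta$, there is a polygonal path in $\{U<B\}$ from the origin to a point where $U<0$.
\end{lemma}

\begin{proof}
Since $\{U<B\}$ is open, a continuous path suffices. By scaling we may assume $2\Delta=1-\rho^2$, so that $\Delta_\rho/\Delta=1/\{2(1+\rho)^2\}$. By exchanging $x$ and $y$ and changing both signs if necessary, we may assume $u\ge|v|$. For $x>0$ put
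\[
s=1/x-u,\qquad m=\rho s+v,\qquad D=(1-\rho^2)(s^2-1).
\]
Completing the square in \eqref{eq:recip} gives
\[
U(x,y)=\frac{(1-my)^2+Dy^2}{2(s+u)^2}.
\]

\textbf{Case $u\ge\rho$.} Move along the $x$-axis until $s$ is slightly below $1$. On this segment $U=x^2/2<B$, because $1/\{2(1+u)^2\}<B$. Now $D<0$. Move vertically to $y=1/m$, or to a large $y$ if $m=0$. The numerator stays at most $1$ and is negative at the end.

\textbf{Case $u<\rho$.} For $s\ge1$ we have $m\ge\rho s-u>0$. So $D+m^2>0$ for $s\ge1$ and for $s$ slightly below $1$. Follow the curve $y=m/(D+m^2)$, which starts at the origin when $s=\infty$. On this curve
\[
U=\frac{D}{2t^2(D+m^2)},\qquad t=s+u,
\]
which is negative for $s$ slightly below $1$. It remains to prove, for $s\ge1$, that
\[
\{(1+\rho)^2-t^2\}D\le t^2m^2 .
\]
Put $j=1+\rho-t$. The inequality is trivial if $j\le0$. Otherwise
\[
m\ge\rho s-u=(1+\rho)(s-1)+j,\qquad\text{so}\qquad m^2\ge4(1+\rho)(s-1)j .
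\]
Since $t\ge s\ge1$, both $(1-\rho)(1+\rho+t)$ and $s+1$ are at most $2t$. Therefore
\[
\{(1+\rho)^2-t^2\}D=(1+\rho)(s-1)j\cdot(1-\rho)(1+\rho+t)(s+1)\le t^2m^2 .\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

We take $0\le\rho<1$ and construct laws with limiting correlation $-\rho$. Replacing $Y$ by $-Y$ in both laws gives the other sign.

\textbf{1) The well.} The polynomial \eqref{eq:W} expands as
\[
W=\tfrac12(x^2+y^2)+\rho xy-\rho x^2y-\rho xy^2+(\rho-\tfrac12)x^2y^2 .
\]
Let $x_-=-1/(1-\rho)$, $I=(x_-,1)$ and $r(x)=1+(1-2\rho)x$. Then $r>0$ on $I$. For $x\in I$,
\[
W(x,y)=G(x)+\tfrac12\tau(x)\{y-\mu(x)\}^2,\qquad \tau(x)=(1-x)r(x),\quad \mu(x)=-\frac{\rho x}{r(x)},
\]
where
\[
G(x)=\frac{(1-\rho)x^2\{1+\rho+(1-\rho)x\}}{2r(x)}=\frac12-\frac{(1-x)\{1+(1-\rho)x\}^2}{2r(x)} .
\]
On $I$, the functions $\tau$ and $G(x)/x^2$ are positive, $G(x)\le W(x,0)=x^2/2$, and $G<1/2$. Moreover, $G$ tends to $1/2$ at both ends of $I$. From \eqref{eq:W},
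\[
W(x,1)=\tfrac12,\qquad W(x,x_-)=\tfrac12+\frac{\rho(1-x_-)(1-x)^2}{2(1-\rho)}\ge\tfrac12 .
\]
Since $\mu(0)=0$ and $W(x,\mu(x))<1/2$ on $I$, continuity gives $\mu(I)\subseteq I$. By convexity in $y$,
\begin{equation}\label{eq:wall}
W(x,y)\ge\tfrac12\qquad\text{for }x\in I,\ y\notin I .
\end{equation}

\textbf{2) The laws.} Fix $0<B<1/2$. The set $I_B=\{x\in I:G(x)\le B\}$ is compact and contains a neighbourhood of $0$. Take a smooth $\chi:\R\to[0,1]$ with compact support in $I$ that equals $1$ on $I_B$. Define
\[
\tilde W(x,y)=\tilde G(x)+\tfrac12\tilde\tau(x)\{y-\tilde\mu(x)\}^2,
\]
where $\tilde G=\chi G+(1-\chi)x^2/2$, $\tilde\tau=\chi\tau+1-\chi$ and $\tilde\mu=\chi\mu$. Then $\tilde G>B$ outside $I_B$. Also $\tilde G\ge cx^2$, $\tilde\tau\ge c$ and $|\tilde\mu|\le C|x|$, so $\tilde W\ge c|z|^2$. Let
\[
p_L(z)=Z_L^{-1}\exp\{-L\tilde W(z/\sqrt L)\},\qquad q_L(x,y)=p_L(y,x),
\]
where $Z_L$ is the normalizing constant. Then $P_L\in\Mf$ and $Q_L\in\Mb$, and the two margins are equal. By dominated convergence, $Z_L\to2\pi/\sqrt{1-\rho^2}$, and $P_L$ converges with all its moments to the law proportional to $e^{-g_{-\rho}}$.

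Condition \eqref{G} is immediate. For some $\eta>0$ we have $\tilde W\ge(1-\rho)|z|^2/4$ when $|z|\le\eta$. Hence, for large $L$,
\[
L\tilde W(z/\sqrt L)\ge\min\{(1-\rho)|z|^2/4,\ |z|\}\qquad\text{for all }z,
\]
which gives \eqref{T}. Finally, $|\nabla\tilde W|\le2|z|+C|z|^2$, so $|\nabla\log p_L|\le2|z|+C|z|^2/\sqrt L$. This gives \eqref{S} with constant $2$ for large $L$.

\textbf{3) The two laws are close.} Suppose $\tilde W(x,y)\le B$. Then $x\in I_B$, so $W(x,y)=\tilde W(x,y)\le B$. By \eqref{eq:wall}, $y\in I$. By symmetry $G(y)\le W(y,x)\le B$, so $y\in I_B$ and $\tilde W(y,x)=\tilde W(x,y)$. Thus $p_L=q_L$ on $\sqrt L\,\{\tilde W\le B\}$, and
\begin{equation}\label{eq:tv}
\TV(P_L,Q_L)\le\frac{L}{Z_L}\int_{\tilde W>B}e^{-L\tilde W}\le\frac{L}{Z_L}\,e^{-(L-1)B}\int e^{-\tilde W}\le CLe^{-BL}.
\end{equation}

\textbf{4) The margin.} We claim that
\begin{equation}\label{eq:marlow}
\liminf_{L\to\infty}L\mar(P_L)\ge2\kappa(\rho).
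\end{equation}
Suppose that, along a sequence, $R_L\in\Mo$ has density $e^{-V_L}$ and $L\,H(P_L,R_L)\to h<\infty$. Consider the biquadratic polynomial
\[
\Gamma_L(z)=V_L(z)-LW(z/\sqrt L)-\log Z_L .
\]
On each fixed compact set, $e^{-V_L}=p_Le^{-\Gamma_L}$ for large $L$. In particular $\int_{[0,1]^2}(1-e^{-\Gamma_L/2})^2\le C/L^2$, so $|\Gamma_L|\le C/L$ on a subset of the unit square of area at least $1/2$. Interpolating first in $y$ and then in $x$ shows that the coefficients of $\Gamma_L$ are $O(1/L)$. Along a subsequence, $L\Gamma_L\to\Gamma$. If $\alpha$ is the $x^2y^2$ coefficient of $\Gamma$, then Fatou's lemma and \eqref{eq:nu} give
\[
h^2\ge\tfrac14\E_{-\rho}\Gamma^2\ge\tfrac14\alpha^2\nu_\rho^2 .
\]

On the other hand, $V_L(\sqrt L\,z)/L\to W+\alpha x^2y^2$ locally uniformly. The limit is non-negative, since otherwise $\int e^{-V_L}\to\infty$. But
\[
\inf_{x\ne0}\frac{W(x,x)}{x^4}=\inf_{x\neq0}\Big\{\frac{1+\rho}{x^2}-\frac{2\rho}{x}+\rho-\frac12\Big\}=-2\Delta_\rho .
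\]
So $\alpha\ge2\Delta_\rho$ and $h\ge\nu_\rho\Delta_\rho=2\kappa(\rho)$, which proves \eqref{eq:marlow}.

To finish, choose $B<1/2$ and $h<2\kappa(\rho)$ with $Bh>k$, and apply \eqref{eq:tv} and \eqref{eq:marlow} with $L=h/\eps$.\qed

\subsection{Laws that agree to a large depth}\label{app:depth}

The following notion of closeness serves both for stability and for estimation. Fix $\beta\in(0,1)$ and write $\omega=e^{-\beta L}$.

\begin{definition}
Two laws $P,Q$ \textbf{agree to depth $L$} if the set
\[
E=\{z\in[-L,L]^2:\ |\ell_P(z)\wedge L-\ell_Q(z)\wedge L|>\omega\}
\]
has area at most $\omega^2$.
\end{definition}

We use this in the form
\begin{equation}\label{eq:agree}
|\ell_P(z)-\ell_Q(z)|\le\omega\quad\text{if }z\in[-L,L]^2\setminus E\text{ and }\ell_P(z)\wedge\ell_Q(z)\le L-1 .
\end{equation}
Call a value of $x$, or of $y$, \emph{regular} if the corresponding section of $E$ has length at most $\omega$. The irregular values of each variable have measure at most $\omega$.

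On $E$ we have $|\sqrt p-\sqrt q|\ge e^{-L/2}\omega/2$. Therefore
\begin{equation}\label{eq:Hdepth}
H(P,Q)^2\le\tfrac14e^{-(1+4\beta)L}\quad\Longrightarrow\quad P\text{ and }Q\text{ agree to depth }L .
\end{equation}

\begin{lemma}\label{lem:approx}
There are $\gamma\in(0,1)$ and $c,C>0$, depending only on $K$ and $\beta$, such that the following holds for large $L$. Let $P\in\Mf$ satisfy \eqref{T} and agree to depth $L$ with $Q\in\Mb$. Then there are a biquadratic $V$ with coefficients bounded by $C$ and a set $Z\subset\R$ of measure at most $6\omega$ such that:
\begin{enumerate}
\item[(a)] $|\ell_P(x,y)-V(x,y)|\le C\omega(1+x^2)(1+y^2)$ for $|x|\le\gamma\sqrt L$, $x\notin Z$ and all $y$;
\item[(b)] on the cross $\Omega=\{\max(|x|,|y|)\le\gamma L,\ \min(|x|,|y|)\le\gamma\sqrt L\}$,
\[
e^{-V(z)}\le C(1+|z|)^{-11}\qquad\text{and}\qquad\int_\Omega|p-e^{-V}|\le e^{-cL}.
\]
\end{enumerate}
\end{lemma}

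\begin{proof}
By \eqref{T} there is $R=R(K)$ with $P([-R,R]^2)\ge1/2$. The part of this square on which $p\ge1/(16R^2)$ has probability at least $1/4$, hence area at least $1/(4K)$. Its vertical sections therefore have length at least $c$ for a set of $x\in[-R,R]$ of measure at least $c$. For these $x$, interpolation shows that $\ell_P(x,\cdot)$ has bounded coefficients. Choose three separated regular values $x_1,x_2,x_3$ among them, and let $V$ be the biquadratic polynomial with $V(x_i,\cdot)=\ell_P(x_i,\cdot)$. Its coefficients are bounded. Put $r=\gamma\sqrt L$, with $\gamma$ so small that $V\le L/2$ on $[-R,R]\times[-r,r]$ and on $[-r,r]\times[0,1]$.

Let $|y|\le r$, with $y$ outside the sections of $E$ at $x_1,x_2,x_3$. By \eqref{eq:agree}, $|\ell_Q(x_i,y)-V(x_i,y)|\le\omega$. Interpolation in $x$ gives
\begin{equation}\label{eq:Qapprox}
|\ell_Q(x,y)-V(x,y)|\le C\omega(1+x^2)\qquad\text{for all }x .
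\end{equation}
Choose three separated regular values $y_1,y_2,y_3\in[0,1]$ among these $y$. Let $Z$ be the union of the six sections of $E$ at the $x_i$ and the $y_j$. For $|x|\le r$ and $x\notin Z$, \eqref{eq:Qapprox} and \eqref{eq:agree} give $|\ell_P(x,y_j)-V(x,y_j)|\le C\omega(1+x^2)$. Interpolation in $y$ proves (a).

Let $E'$ be the set of points of $\Omega$ that lie in $E$ or have a coordinate in $Z$. Its area is at most $25L\omega$. Using (a) on the vertical arm of $\Omega$ and \eqref{eq:Qapprox} on the horizontal arm, we get
\begin{equation}\label{eq:cross}
|\ell_P\wedge L-V\wedge L|\le C\omega L^4\qquad\text{on }\Omega\setminus E' .
\end{equation}
With \eqref{T}, this gives $V\ge11\log(1+|z|)-C$ on $\Omega\setminus E'$. Every point of $\Omega$ lies in a square of side $6\sqrt{L\omega}$ contained in $\Omega$, and this square meets $\Omega\setminus E'$. Since $|\nabla V|\le CL^3$ on $\Omega$, the lower bound on $V$ extends to all of $\Omega$. Finally, $|p-e^{-V}|$ is at most $C$ on $E'$, and at most $C\omega L^4+2e^{-L}$ on $\Omega\setminus E'$ by \eqref{eq:cross}. Integration completes the proof of (b).
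\end{proof}

\begin{proposition}\label{prop:key}
Fix $K$ and $\beta$, and let $L\to\infty$ along a sequence. Suppose that $P_L\in\Mf$ satisfies \eqref{T} and agrees to depth $L$ with $Q_L\in\Mb$. Along a subsequence, $P_L$ converges in total variation to some $P_0\in\Mo$, the correlations converge to that of $P_0$, and the following hold.
\begin{enumerate}
\item[(i)] If $P_0$ is not Gaussian, or if $X$ is Gaussian under every $P_L$, then for some $c>0$ and all large $L$,
\[
\mar(P_L)^2\le e^{-cL}+2P_L(|z|>c\sqrt L).
\]
\item[(ii)] If $P_0$ is Gaussian with correlation $\rho$, then $\limsup L\mar(P_L)\le\kappa(\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $V_L$ from Lemma~\ref{lem:approx} and pass to a subsequence on which its coefficients converge, with limit $V_0$. By (b), \eqref{T} and dominated convergence, $p_L\to e^{-V_0}$ in $L^1$, and the second moments converge. So $e^{-V_0}$ is the density of a law $P_0\in\Mo$. Note that $\Omega^c\subseteq\{|z|>\gamma\sqrt L\}$.

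\textbf{Part (i).} If $P_0$ is not Gaussian, Lemma~\ref{lem:M0} and convergence of the coefficients give $V_L\ge c(1+x^2)(1+y^2)-C$ for large $L$. Hence $\int_{\Omega^c}e^{-V_L}\le e^{-cL}$, and
\[
\|\sqrt{p_L}-e^{-V_L/2}\|_2^2\le\|p_L-e^{-V_L}\|_1\le2e^{-cL}+P_L(\Omega^c).
\]
The claim follows from \eqref{eq:normalize}.

Suppose next that $P_0$ is Gaussian and that $X$ is Gaussian under every $P_L$. For $V=A_2(x)y^2+A_1(x)y+A_0(x)$ near $V_0$ and $x\in[0,1]$, put
\[
\Psi_V(x)=-\log\int e^{-V(x,y)}dy=A_0-\frac{A_1^2}{4A_2}+\frac12\log\frac{A_2}{\pi}.
\]
Let $\Phi(V)$ be the squared distance in $L^2[0,1]$ from $\Psi_V$ to the quadratic polynomials. It is real analytic in the coefficients of $V$. If $\Phi(V)=0$, then $\log A_2$ is a rational function. Its derivative $A_2'/A_2$ then has no simple poles, so $A_2$ is constant, and it follows that $A_1$ is affine. Thus $\Phi$ vanishes only at polynomials of total degree two.

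By (a), $|\Psi_{V_L}+\log p_{L,X}|\le C\omega$ on $[0,1]\setminus Z$. The function $\log p_{L,X}$ is quadratic, so by interpolation it is bounded on all of $[0,1]$. Hence $\Phi(V_L)\le C\omega$. The \L ojasiewicz inequality states that, near a zero of a real analytic function $\Phi$, the distance to its zero set is at most $C|\Phi|^{c}$ \citep[Section~6]{BM}. So the terms of $V_L$ of total degree three and four have coefficients of size at most $e^{-cL}$. Deleting them changes $V_L$ by at most $CL^4e^{-cL}$ on $\Omega$ and leaves a polynomial bounded below by $c|z|^2-C$. The argument for the non-Gaussian case applies to this polynomial.

\textbf{Part (ii).} By the implicit function theorem, $V_L$ has a non-degenerate local minimum that tends to the mean of $P_0$. Translate it to the origin, rescale each variable, and change the sign of $y$ if necessary. Then $\rho\ge0$ and
\[
V_L=V_L(0)+U_L,
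\]
where $V_L(0)$ converges and $U_L$ has the form \eqref{eq:U}, with parameters $\rho_L\to\rho$ and $u_L,v_L,\Delta_L\to0$.

These coordinate changes preserve margins. They converge as $L\to\infty$, so they affect only the constants in \eqref{T}, in (a) and (b), and in the bounds on the measures of $E$ and $Z$, once $\gamma$ is decreased. Property \eqref{eq:agree} now holds on $[-\gamma L,\gamma L]^2$, with $L-C$ in place of $L-1$.

We first prove that
\begin{equation}\label{eq:defect}
\limsup L\Delta_L\le\Delta_\rho .
\end{equation}
Suppose instead that $L\Delta_L\ge\Delta_\rho+c$ along a subsequence.

\textbf{1) Compactness after rescaling.} Define $z_L=(x_L,y_L)$ by
\[
1/x_L=u_L\pm\tfrac12\sqrt{\Delta_L},\qquad 1/y_L=v_L\pm\tfrac12\sqrt{\Delta_L},
\]
where the signs are those of $u_L$ and $v_L$ (either sign at zero). Since $g_{\rho_L}(s,t)\le s^2+t^2$, formula \eqref{eq:recip} gives $U_L(z_L)<0$. Also $|z_L|\to\infty$, so the first bound in (b) forces $z_L\notin\Omega$. Both coordinates of $z_L$ are $O(\sqrt L)$, so both must exceed $\gamma\sqrt L$ in absolute value. Hence $\sqrt Lu_L$, $\sqrt Lv_L$ and $L\Delta_L$ are bounded. Along a further subsequence,
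\[
V_L(\sqrt L\,z)/L\to U(z)\quad\text{locally uniformly},
\]
where $U$ has the form \eqref{eq:U} with defect $\Delta>\Delta_\rho$.

\textbf{2) Propagation.} By Lemma~\ref{lem:pass}, a polygonal path on which $U<1$ joins the origin to a point where $U<0$. Dilate it by $\sqrt L$ and follow it by unit lattice squares. We obtain a number $B<1$ and a chain of squares $S_0=[0,1]^2,S_1,\dots,S_N$, with $N=O(\sqrt L)$ and consecutive squares sharing a side, such that
\[
V_L\le BL\ \text{ on every }S_k,\qquad V_L\le-cL\ \text{ on }S_N .
\]
Call a unit square $I\times I'$ \emph{$P$-good with error $\eta$} if, for $x$ in a subset of $I$ of measure at least $1/2$, we have $|\ell_{P_L}(x,y)-V_L(x,y)|\le\eta$ for all $y\in I'$. Define \emph{$Q$-good} in the same way, using $Q_L$ and exchanging $x$ and $y$. Two rules hold with an absolute constant $C$.
\begin{itemize}
\item If a square is $P$-good with error $\eta$, its vertical neighbours are $P$-good with error $C\eta$, by interpolation in $y$. The same holds for $Q$-good squares and horizontal neighbours.
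\item If a square of the chain is $P$-good with error $\eta\le1$, it is $Q$-good with error $C(\eta+\omega)$, and vice versa. To see this, choose three separated regular values $x_i$ in the good subset of $I$. For $y\in I'$ outside the three sections of $E$, we have $\ell_{P_L}(x_i,y)\le BL+1$. Then \eqref{eq:agree} gives $|\ell_{Q_L}(x_i,y)-V_L(x_i,y)|\le\eta+\omega$, and we interpolate in $x$.
\end{itemize}
By (a), $S_0$ is $P$-good with error $C\omega$. By induction, for a larger $C$, every $S_k$ is both $P$-good and $Q$-good with error $C^{k+1}\omega$. These errors stay below $1$, because $C^{N+1}\omega=e^{O(\sqrt L)-\beta L}$. Thus $p_L\ge e^{cL-1}$ on part of $S_N$. This contradicts \eqref{T} and proves \eqref{eq:defect}.

\textbf{3) A nearby unidentifiable law.} Fix $\lambda>\Delta_\rho$ and put $V_L'=V_L+\lambda\psi/L$. Choose $\eta\in(0,1)$ with $(1-\eta)\lambda>\Delta_\rho$. Choose $R\ge1$ such that $\psi\ge(1-\eta)x^2y^2$ outside the strips $\Sigma=\{\min(|x|,|y|)\le R\}$.

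On $\Sigma$ every biquadratic monomial is $O(1+|z|^2)$, so both $V_L$ and $V_L'$ are at least $c|z|^2-C$ there for large $L$. Outside $\Sigma$ we have $V_L'\ge V_L$. By (b) and the mean value theorem,
\[
L^2\big(e^{-V_L/2}-e^{-V_L'/2}\big)^2\le C\psi^2(1+|z|)^{-11}\le C(1+|z|)^{-3}\qquad\text{on }\Omega .
\]
Dominated convergence gives
\begin{equation}\label{eq:main}
L^2\int_\Omega\big(e^{-V_L/2}-e^{-V_L'/2}\big)^2\longrightarrow\tfrac14\lambda^2\nu_\rho^2 .
\end{equation}

Outside $\Sigma$, \eqref{eq:U} and \eqref{eq:defect} give $V_L'\ge cx^2y^2/L-C$. On $\Omega^c\setminus\Sigma$ we have both $|xy|\ge\gamma^2L$ and $|xy|\ge|z|/2$. Hence $V_L'\ge c|z|-C$ on all of $\Omega^c$, and $\int_{\Omega^c}e^{-V_L'}\le e^{-c\sqrt L}$. Also $P_L(\Omega^c)=O(L^{-9/2})$ by \eqref{T}. Combining these bounds with (b) and \eqref{eq:main}, we obtain
\[
\|\sqrt{p_L}-e^{-V_L'/2}\|_2\le\frac{\lambda\nu_\rho/2+o(1)}{L}.
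\]
Apply \eqref{eq:normalize} and let $\lambda$ decrease to $\Delta_\rho$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:stab}, \ref{thm:poly} and \ref{thm:n}}\label{app:thms}

\begin{lemma}\label{lem:sep}
Fix $K$, $\beta$ and $k>\kappa_J$. There is $C_1=C_1(K,\beta)$ such that the following holds for all small $\eps$. A law $P\in\Mf$ with $\mar(P)\ge\eps$ does not agree to depth $L$ with any $Q\in\Mb$ in either of these cases:
\begin{enumerate}
\item $P$ satisfies \eqref{T}, its correlation is in $J$, and $L\ge k/\eps$;
\item $P\in\mathcal D_K$ and $L\ge C_1\log(1/\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the first case fails, there is a sequence as in Proposition~\ref{prop:key} with $L\mar(P_L)\ge k$. If the limit is not Gaussian, part (i) and \eqref{T} give $\mar(P_L)=O(L^{-9/4})$. If it is Gaussian, its correlation lies in the closure of $J$, and part (ii) gives $\limsup L\mar(P_L)\le\kappa_J$. Both conclusions contradict $L\mar(P_L)\ge k$.

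If the second case fails for every $C_1$, there is such a sequence in $\mathcal D_K$ with $\mar(P_L)\ge e^{-o(L)}$. Pass to a subsequence on which the same one of the two conditions in Theorem~\ref{thm:poly} holds throughout. Since \eqref{G} implies \eqref{T} with another constant, part (i) applies. Together with \eqref{G}, it gives $\mar(P_L)\le e^{-cL}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:stab} and \ref{thm:poly}]
Let $K_0(J)$ be a constant for which Proposition~\ref{prop:hard} gives \eqref{T} and \eqref{S} for all $\rho\in J$. Since $J$ is open and $H^2\le2\TV$, that proposition yields $\liminf\eps\log\delta(\eps)^{-2}\ge\kappa_J$.

Conversely, Lemma~\ref{lem:sep} and \eqref{eq:Hdepth} give $\delta(\eps)^2\ge\frac14e^{-(1+4\beta)k/\eps}$ for small $\eps$. Letting $k\downarrow\kappa_J$ and $\beta\downarrow0$ proves Theorem~\ref{thm:stab}. In the same way, the second case of the lemma with $\beta=1/2$ gives $\gap(P)^2\ge\frac14\eps^{3C_1}$, which proves Theorem~\ref{thm:poly}.
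\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
The lower bound follows from Proposition~\ref{prop:hard} and \eqref{eq:lecam}.

For the upper bounds, run Algorithm~\ref{alg} on a sample from a law $P$ that satisfies \eqref{S}. We claim that, with probability tending to one uniformly in $P$,
\begin{equation}\label{eq:hist}
|\hat\ell\wedge L-\ell_P\wedge L|\le\omega/2\qquad\text{on }[-L,L]^2 .
\end{equation}
Consider a grid cell that meets this square, and let $\bar p$ be the average of $p$ on it. By \eqref{S}, $|\log p-\log\bar p|\le CL^3\omega^2\le\omega/4$ on the cell. The number $N$ of observations in the cell is binomial, with mean at most
\[
M=n\omega^4\max(\bar p,e^{-L}),\qquad\text{and}\qquad M\ge n\omega^4e^{-L}=\omega^{-3}.
\]
By Bernstein's inequality, $|N-\E N|\le\omega M/8$ except with probability $2e^{-c\omega^2M}\le2e^{-c/\omega}$. On this event, the logarithms of $\max(\hat p,e^{-L})$ and $\max(\bar p,e^{-L})$ differ by at most $\omega/4$. A union bound over the $O(L^2\omega^{-4})$ cells proves \eqref{eq:hist}.

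Suppose that \eqref{eq:hist} holds and that $P\in\mathcal C$ has margin at least $\eps$. If $P\in\Mf$, then $P'=P$ passes Step~3 and the answer is correct. If $P\in\Mb$ and some $P'\in\Mf$ passes Step~3, then $P$ and $P'$ agree to depth $L$. Lemma~\ref{lem:sep}, with the variables exchanged, excludes this once $L\ge k/\eps$ in part~1, or $L\ge C_1\log(1/\eps)$ in part~2. Since $n=e^{(1+7\beta)L}$, part~2 follows. In part~1 we get $\limsup\eps\log n^*\le(1+7\beta)k$, and we let $k\downarrow\kappa_J$ and $\beta\downarrow0$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:one} and Consequence~\ref{cons}}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The normalizing constant is $Z=\E_w[e^{\Lambda(aT)}\mathbf 1\{T\le m\}]$. It is finite because $T$ is bounded below and $\Lambda(am)<\infty$. Jensen's inequality gives $\Lambda\ge0$, so $Z\ge w(T\le m)$. The form of the conditional law is immediate.

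The two densities coincide where $T(x)\le m$ and $T(y)\le m$, so $\TV(P,Q)\le P(T(Y)>m)$. If $T(x)\le m<T(y)$, then $T(x)T(y)\le mT(x)+mT(y)-m^2$. Therefore
\[
P(T(Y)>m)\le Z^{-1}e^{-am^2}\big(\E_we^{amT}\big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Consequence~\ref{cons}]
By \citet[Section~3.1]{BC}, the rate of an unidentifiable Poisson model is decreasing in $x$, and the tail index of an unidentifiable Pareto model is increasing in $x$. Our models have the opposite monotonicity, so they are identifiable.

\textbf{Poisson.} Take $w=Poisson(\lambda)$, $T(x)=x-\lambda$, $a=\rho/\lambda$ and $m=(t-1)\lambda$. Then $\Lambda(\theta)=\lambda(e^\theta-1-\theta)$ and $am=\log t$, so $am^2-2\Lambda(am)=\lambda I$. Markov's inequality gives $w(T\le m)\ge1-1/t$, and the first bound follows.

For the distance from the unidentifiable models, put $f(s)=e^{\rho(s-1)}$ and
\[
j(s)=s\log s-s+1-\{f(s)-1-\log f(s)\}.
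\]
The unnormalized probability $w(x)e^{\Lambda(aT(x))}$ of $x\le t\lambda$ is at most $e^{-\lambda j(x/\lambda)}$. By Stirling's formula, it equals $(1+O(1/x))(2\pi x)^{-1/2}e^{-\lambda j(x/\lambda)}$ for $x\ge1$.

The function $f$ is increasing and strictly convex, with fixed points $1$ and $t$. Since $j'(s)=\log s-\log f(f(s))$, the function $j$ decreases on $(0,1)$ and increases on $(1,t)$. Also $j''(1)=1-\rho^2$. By Laplace's method, $(X-\lambda)/\sqrt\lambda$ converges in law to $N(0,(1-\rho^2)^{-1})$. Given that it equals $\xi$, the variable $(Y-\lambda)/\sqrt\lambda$ is asymptotically $N(\rho\xi,1)$, uniformly for bounded $\xi$. The joint limit is centred Gaussian with correlation $\rho$, so
\[
P(X>\lambda,Y>\lambda)-P(X>\lambda)P(Y>\lambda)\longrightarrow\frac{\arcsin\rho}{2\pi}.
\]
Under an unidentifiable law $R$, the variable $Y$ is stochastically decreasing in $X$, so the same difference is at most $0$. The two differences are within $3\TV(P,R)$ of each other, which proves the claim.

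\textbf{Pareto.} Take $w(x)=x^{-2}$ on $[1,\infty)$, $T(x)=\log x-1$ and $m=1/a-1$. Then $\Lambda(\theta)=-\theta-\log(1-\theta)$, and the conditional tail index is $1-aT(x)$. Proposition~\ref{prop:one} gives
\[
\TV(P,Q)\le\frac{a^{-2}e^{a-1/a}}{1-e^{-1/a}}\le2a^{-2}e^{-1/a}.\qedhere
\]
\end{proof}

\end{document}
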